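\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{clm}{Claim}
\DeclareMathOperator{\spn}{span}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{Multiaccurate Proxies by Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning a \textit{proxy} for sensitive features, so that a downstream learner can equalize error rates across groups that it cannot observe. Diana, Gill, Kearns, Kenthapadi, Roth, and Sharifi-Malvajerdi showed how to learn an approximate proxy oracle-efficiently when some mixture of the available models is a perfect one. Their proof simulates no-regret play in a Lagrangian game. We give a proof of less than a page that uses only linear algebra and the Cauchy--Schwarz inequality: find the span of the constraints, then run a perceptron update inside it. The algorithm is deterministic, and its number of oracle calls does not depend on the group sizes, the range of the models, or the complexity of either model class.
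\end{abstract}

\section{Introduction}

A lender may be asked to equalize its error rates across demographic groups while holding no record of who belongs to which group. Diana et al.~\cite{diana} proposed that a second party, who has such records for a sample, should supply a real-valued \textit{proxy} for membership in each group. The proxy need not identify individuals. It is enough that, for every classifier the lender might use, the error rate weighted by the proxy is close to the error rate on the true group.

Their main theorem \cite[Theorem 3]{diana} says that a proxy can be found with polynomially many calls to standard learning oracles, provided that some mixture of the available models is a perfect proxy. The difficulty is that there is a constraint for every classifier, and that both the constraints and the models can be reached only through oracles. Their proof discretizes the two classes, forms a Lagrangian game with bounded dual variables, runs Follow the Perturbed Leader for the dual player, approximates that player's strategies by sampling, and converts an approximate equilibrium back into a proxy. \textit{Does finding a proxy require solving a game?}

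\subsection{Our Model and Results}

We keep the model and the oracles of \cite{diana}, with $n$ individuals, $m$ learning tasks, and $K$ groups, and we replace the algorithm. The constraints on a perfect proxy are linear \textit{equations} in $n$ unknowns, so only their span matters. The classification oracle finds this span before any model is trained. After that, one Euclidean norm controls all of the violations, and a greedy rule makes it small. We obtain two guarantees.

\begin{enumerate}
\item If some mixture is a $0$-proxy, then a deterministic algorithm finds a mixture that is an $\alpha$-proxy, using $2mn$ classification calls and $K\lceil 4n/\alpha^2\rceil$ risk minimization calls (Theorem~\ref{thm:main}). This is the learning guarantee of \cite[Theorem 3]{diana}, with no failure probability and no assumptions on VC dimension or pseudo-dimension. Section~\ref{sec:general} contains the entire proof.

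\item The mixture in \cite{diana} has equal weights, whereas ours need not. The proof there implicitly takes the $0$-proxy to have the same mean as the sensitive feature. Without some such assumption, an equally weighted average of bounded length cannot work (Claim~\ref{clm:weights}). With it, the same argument gives equal weights, and also nearly optimal squared error (Theorem~\ref{thm:uniform}).
\end{enumerate}
Both guarantees extend to an entire class of labeling functions (Theorem~\ref{thm:class}).

\subsection{Related Work}

The closest work is \cite{diana}, and we know of no other published proof of its main theorem. Later papers on proxies pursue different goals. Deng et al.~\cite{deng} learn proxies that limit disclosure, again through no-regret dynamics. Bharti et al.~\cite{bharti} start from given proxies and bound the multicalibration error of a predictor.

Multiaccuracy is due to H\'ebert-Johnson et al.~\cite{hkrr} and Kim et al.~\cite{kgz}. Their boosting algorithms add the indicators of violated sets to the predictor. As Diana et al.\ point out, this is unavailable here, because the sets depend on labels. One could instead give the linear program of \cite{diana} to a general solver that works from optimization oracles, such as the ellipsoid method \cite{gls} or the saddle point methods of Immorlica et al.~\cite{dueling} and Cox, Juditsky, and Nemirovski~\cite{cjn}. That route moves the work into the solver's convergence theorem. Our proof uses no such result.

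Each of our ingredients is known. Casacuberta et al.~\cite[Appendix A]{cgkr}, among others, view exact multiaccuracy as orthogonality to a span. Lemma~\ref{lem:span} is the classical method for finding a linear or affine hull with an optimization oracle \cite{elp,gls}, and is related to barycentric spanners \cite{ak}. The bound on the growth of a squared norm is the argument of Blackwell~\cite{blackwell} and Novikoff~\cite{novikoff}. Our update is a normalized form of Welling's herding \cite{welling}, and similar updates prove the approximate Carath\'eodory theorem \cite{mlvw,cp}. Theorem~\ref{thm:uniform} uses the greedy approximation argument of Jones~\cite{jones} and Barron~\cite{barron}. Our contribution is to combine these so that the game disappears, and to normalize the iterates so that the scale of the perfect proxy is irrelevant.

\section{Model and Preliminaries}
\label{sec:preliminaries}

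The data consist of feature vectors $x_i\in\X$, group indicators $z_{ik}\in\{0,1\}$, and labels $y_{ij}\in\{0,1\}$, for $i\in[n]$, $k\in[K]$, and $j\in[m]$. Group $k$ is described by the vector $z_k=(z_{ik})_{i=1}^n$, which must be nonzero for its error rate to be defined. Downstream classifiers come from a class $\Hs$ of functions $\X\to\{0,1\}$. Proxies are built from a class $\Gs$ of functions $\X\to[0,M]$. A \textit{mixture} is a function $x\mapsto\E_{g\sim p}[g(x)]$, where $p$ belongs to the set $\Delta(\Gs)$ of distributions over $\Gs$.

In vector expressions, a function $g$ stands for $(g(x_i))_{i=1}^n\in\R^n$. We write $\|\cdot\|$ for the Euclidean norm. A nonzero vector $v\ge0$ determines the probability vector $\pi(v)=v/\|v\|_1$. The \textit{error vectors} are
\[
e_{h,j}=\big(\1[h(x_i)\ne y_{ij}]\big)_{i=1}^n,
\qquad
\Es=\{e_{h,j}: h\in\Hs,\ j\in[m]\}.
\]
Thus $\ip{e_{h,j}}{\pi(v)}=\sum_i v_i\1[h(x_i)\ne y_{ij}]\big/\sum_i v_i$ is the error rate of $h$ on task $j$ when individuals are weighted by $v$. In this notation, the in-sample definition of \cite{diana} reads as follows.

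\begin{definition}[Proxy]\label{def:proxy}
A tuple $\hat z=(\hat z_1,\dots,\hat z_K)$ of nonnegative functions, none identically zero on the sample, is an $\alpha$-proxy if
\[
\big|\ip{e}{\pi(\hat z_k)-\pi(z_k)}\big|\le\alpha
\qquad\text{for all } e\in\Es \text{ and } k\in[K].
\]
An element of $\Delta(\Gs)^K$ is an $\alpha$-proxy if its tuple of mixtures is one.
\end{definition}

\section{Learning a Proxy from Data}
\label{sec:general}

The algorithm has two stages, one for each oracle of \cite{diana}. As in that paper, the oracles return exact minimizers.

\begin{definition}[Oracles]
Given real costs $c_i^0,c_i^1$, the cost sensitive classification oracle $CSC(\Hs)$ returns an $h\in\Hs$ minimizing $\sum_i c_i^{h(x_i)}$. Given a loss $\ell_i$ for each example, the empirical risk minimization oracle $ERM(\Gs)$ returns a $g\in\Gs$ minimizing $\sum_i\ell_i(g(x_i))$.
\end{definition}

The first stage computes the orthogonal projection $P$ onto $V=\spn\Es$. The second chooses models one at a time, so that the running sum $w_t$ of their projected discrepancies stays short.

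\begin{algorithm}[ht]
\KwIn{Data $(x_i,z_{ik},y_{ij})$, target accuracy $\alpha$}
Compute $P$ by Lemma~\ref{lem:span}, and set $T=\lceil 4n/\alpha^2\rceil$\;
\For{$k=1$ \KwTo $K$}{
  Set $w_0=0\in\R^n$\;
  \For{$t=1$ \KwTo $T$}{
    Call $ERM(\Gs)$ for a minimizer $g_t$ of
    $L_t(g)=\sum_{i=1}^n g(x_i)\big(w_{t-1,i}-\ip{w_{t-1}}{\pi(z_k)}-1\big)$\;
    Set $d_t=\pi(g_t)-\pi(z_k)$ and $w_t=w_{t-1}+Pd_t$\;
  }
  Let $\hat p_k$ give $g_1,\dots,g_T$ weights proportional to $1/\|g_1\|_1,\dots,1/\|g_T\|_1$\;
}
\KwOut{$\hat p=(\hat p_1,\dots,\hat p_K)$}
\caption{Learning a Proxy by Projection}
\label{alg:main}
\end{algorithm}

\begin{thm}[$\alpha$-Proxy for $m$ Tasks]\label{thm:main}
Let $\alpha>0$, and assume that some element of $\Delta(\Gs)^K$ is a $0$-proxy. Then Algorithm~\ref{alg:main} returns $\hat p\in\Delta(\Gs)^K$ whose mixtures $\hat z_k(x)=\E_{g\sim\hat p_k}[g(x)]$ form an $\alpha$-proxy. The algorithm is deterministic. It uses $2mn$ calls to $CSC(\Hs)$, $K\lceil 4n/\alpha^2\rceil$ calls to $ERM(\Gs)$, and $\mathrm{poly}(n,m,K,1/\alpha)$ arithmetic operations and model evaluations.
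\end{thm}

\begin{lemma}[Finding the Span]\label{lem:span}
The projection $P$ can be computed with $2mn$ calls to $CSC(\Hs)$.
\end{lemma}

\begin{proof}
For $u\in\R^n$ and $j\in[m]$, the costs $c_i^l=\pm u_i\1[l\ne y_{ij}]$ give $h$ the total cost $\pm\ip{u}{e_{h,j}}$. So $2m$ calls either find an $e\in\Es$ with $\ip{u}{e}\ne0$, or show that $u\in V^\perp$.

Start with an empty list and repeat the following $n$ times. Choose $u\ne0$ orthogonal to the list. Append such an $e$ if there is one, and append $u$ otherwise. The old vectors are orthogonal to $u$ and the new one is not, so the list stays linearly independent and ends as a basis of $\R^n$. Since $P$ fixes the appended $e$'s and sends the appended $u$'s to zero, the $e$'s form a basis of $P\R^n=V$. With these as the columns of a matrix $A$, we have $P=A(A^\top A)^{-1}A^\top$ (or $P=0$ if there are none).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
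Fix $k$, and let $z^*$ be the $k$th mixture of a $0$-proxy. The loss $L_t$ is a linear function on $\R^n$, and for nonzero $v\ge0$,
\begin{equation}\label{eq:loss}
L_t(v)=\|v\|_1\big(\ip{w_{t-1}}{\pi(v)-\pi(z_k)}-1\big).
\end{equation}
We have $w_{t-1}\in V$ by construction and $\pi(z^*)-\pi(z_k)\in V^\perp$ by Definition~\ref{def:proxy}. Hence $L_t(z^*)=-\|z^*\|_1<0$. A minimum is at most an average, so $L_t(g_t)<0$ as well. In particular $g_t\ne0$, so $d_t$ is defined, and \eqref{eq:loss} gives $\ip{w_{t-1}}{d_t}<1$. Also $\|d_t\|^2\le2$, because $d_t$ is a difference of probability vectors. Therefore
\[
\|w_t\|^2=\|P(w_{t-1}+d_t)\|^2
\le\|w_{t-1}\|^2+2\ip{w_{t-1}}{d_t}+\|d_t\|^2
<\|w_{t-1}\|^2+4,
\]
and so $\|w_T\|<2\sqrt T$. The weights in $\hat p_k$ make $\pi(\hat z_k)=\frac1T\sum_t\pi(g_t)$, and thus $P(\pi(\hat z_k)-\pi(z_k))=w_T/T$. Every $e\in\Es$ lies in $V$ and has $\|e\|\le\sqrt n$. By Cauchy--Schwarz,
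\[
\big|\ip{e}{\pi(\hat z_k)-\pi(z_k)}\big|=\frac{|\ip{e}{w_T}|}{T}<2\sqrt{\frac nT}\le\alpha. \qedhere
\]
\end{proof}

\section{Learning an Equally Weighted Proxy}
\label{sec:uniform}

The last bound is strict and $\Es$ is finite, so the weights in $\hat p_k$ can be rounded to rationals. The proxy is then a plain average $\frac1T\sum_t g_t$ of a longer list with repetitions, which is the form stated in \cite{diana}. That paper, however, fixes $T$ in advance from $n$, $M$, $\alpha$, and the group size. The existence of a $0$-proxy does not allow any algorithm to do this.

\begin{clm}[Weights Are Necessary]\label{clm:weights}
For every $T\ge1$ there is an instance with $n=2$, $m=K=M=1$, and $z_1=(1,1)$ in which $\Delta(\Gs)$ contains a $0$-proxy, but no plain average of at most $T$ members of $\Gs$, repetitions allowed, is a $\frac14$-proxy.
\end{clm}

\begin{proof}
Take $\X=\{x_1,x_2\}$, both labels $0$, $\Hs=\{(1,0)\}$, and $\Gs=\{(1,0),(0,\epsilon)\}$ with $\epsilon=1/(4T)$. The true error rate is $1/2$. Mixing the two models in the ratio $\epsilon:1$ gives a positive multiple of $z_1$, which is a $0$-proxy. A plain average that omits the first model reports the error rate $0$. One that includes it reports at least $1/(1+T\epsilon)=4/5$.
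\end{proof}

The linear program in \cite{diana} equates the numerators and the denominators of the error rates separately, and the proof there takes this program to be feasible. This amounts to assuming a \textit{mean-matched} $0$-proxy, meaning one whose mixtures satisfy $\|z_k^*\|_1=\|z_k\|_1$ for all $k$. Under that assumption we can skip the normalization. We also control the objective of the program,
\[
\mathrm{sq}_k(p)=\frac1n\,\E_{g\sim p}\|g-z_k\|^2 .
\]

Let $\mathbf 1$ be the all-ones vector, and let $P'$ be the orthogonal projection onto $V'=V+\spn\{\mathbf 1\}$. Fix $\eta\in(0,1)$. For each $k$, start from $w_0=0$ and, for $t=1,\dots,T$, set
\begin{equation}\label{eq:ls}
g_t\in\operatorname*{argmin}_{g\in\Gs}\|g-(z_k-\eta w_{t-1})\|^2,
\qquad
w_t=w_{t-1}+P'(g_t-z_k).
\end{equation}
Each step is one least squares call to $ERM(\Gs)$. Let $\hat p_k$ be uniform over $g_1,\dots,g_T$.

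\begin{thm}[Equally Weighted $\alpha$-Proxy]\label{thm:uniform}
Let $\alpha\in(0,1]$, $B=\max\{1,M\}$, $\mu=\min_k\|z_k\|_1/n$, and $T=\lceil 4B^2/(\eta\alpha^2\mu^2)\rceil$. If $p^*\in\Delta(\Gs)^K$ is any mean-matched $0$-proxy, then the averages $\hat z_k=\frac1T\sum_t g_t$ produced by \eqref{eq:ls} form an $\alpha$-proxy, and $\mathrm{sq}_k(\hat p_k)\le\mathrm{sq}_k(p_k^*)/(1-\eta)$ for every $k$.
\end{thm}

The proof repeats the calculation of Section~\ref{sec:general} and appears in the appendix.

\section{Proxies for a Class of Labeling Functions}

Diana et al.\ also seek proxies that work for every labeling function in a class $\F$ \cite[Theorem 6]{diana}. Here $\Es$ consists of the restrictions to the sample of the functions in $\Hs\oplus\F=\{h\oplus f:h\in\Hs,\ f\in\F\}$, where $\oplus$ is exclusive or. The learner is given the oracle $CSC(\Hs\oplus\F)$.

\begin{thm}[$\alpha$-Proxy for All of $\F$]\label{thm:class}
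Theorems~\ref{thm:main} and~\ref{thm:uniform} hold for this $\Es$, with $2n$ calls to $CSC(\Hs\oplus\F)$ in place of the calls to $CSC(\Hs)$.
\end{thm}

\begin{proof}
Two calls, with $c_i^0=0$ and $c_i^1=\pm u_i$, perform the test in Lemma~\ref{lem:span}. The rest of each proof uses only that $\Es\subseteq\{0,1\}^n$.
\end{proof}

\section{Conclusion and Discussion}

When a perfect proxy exists, the search for constraints can be finished before the search for models begins, and each search has an elementary analysis. Like the theorem they reprove, our results concern the sample. The generalization theorems of \cite{diana} are stated uniformly over $\Delta(\Gs)^K$, so they are unaffected by the change of algorithm.

We use the exactness of the hypothesis and of the classification oracle in an essential way. A discrepancy that is small on every error vector can still have a large projection onto their span. We therefore make no claim about classes that contain only approximate proxies, or about heuristic oracles. Those settings lie outside the theorem of \cite{diana}, and their game formulation may be the better starting point there.

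\appendix
\section{Missing Material from Section~\ref{sec:uniform}}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Fix $k$, and write $r_t=g_t-z_k$ and $\sigma=\mathrm{sq}_k(p_k^*)\le B^2$. The mixture $z^*$ of $p_k^*$ satisfies $z^*-z_k\perp V'$, because $p^*$ is a mean-matched $0$-proxy. Up to a constant, the objective in \eqref{eq:ls} is $\|g-z_k\|^2+2\eta\ip{w_{t-1}}{g-z_k}$. Since $w_{t-1}\in V'$, its average over $g\sim p_k^*$ is $n\sigma$, and so its value at $g_t$ is at most $n\sigma$. Hence
\[
\eta\|w_t\|^2-\eta\|w_{t-1}\|^2
\le 2\eta\ip{w_{t-1}}{r_t}+\eta\|r_t\|^2
\le n\sigma-(1-\eta)\|r_t\|^2 .
\]
Summing over $t$ gives
\[
\eta\|w_T\|^2+(1-\eta)\,Tn\,\mathrm{sq}_k(\hat p_k)\le Tn\sigma .
\]
This proves the bound on the squared error, and shows that $\|w_T\|\le B\sqrt{Tn/\eta}$. For every $a\in V'\cap[-1,1]^n$ we then have
\[
|\ip{a}{\hat z_k-z_k}|=\frac{|\ip{a}{w_T}|}{T}\le\frac{nB}{\sqrt{\eta T}}\le\frac{\alpha}{2}\|z_k\|_1 .
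\]
Taking $a=\mathbf 1$ gives $\|\hat z_k\|_1\ge\|z_k\|_1/2>0$. For $e\in\Es$, take $a=e-\ip{e}{\pi(z_k)}\mathbf 1$, which is orthogonal to $z_k$. Then
\[
\big|\ip{e}{\pi(\hat z_k)-\pi(z_k)}\big|
=\frac{|\ip{a}{\hat z_k}|}{\|\hat z_k\|_1}
=\frac{|\ip{a}{\hat z_k-z_k}|}{\|\hat z_k\|_1}\le\alpha. \qedhere
\]
\end{proof}

\end{document}
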